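# OPTIMAL STATE DECOMPOSITIONS OF REVERSIBLE MARKOV CHAINS

Claude

*Autonomous unpublished manuscript*

Decomposition theorems estimate the spectral gap of a reversible Markov chain $P$ once its state space has been cut into rapidly mixing pieces. We determine when such pieces exist. Let $\lambda_{k+1}$ be the $(k+1)$st smallest eigenvalue (in general, min–max value) of $I-P$. Our first theorem partitions the state space, discrete or general, into at most $k$ sets on each of which the restricted chain has gap at least $c\lambda_{k+1}/k$, where $c>0$ is absolute. This order is optimal, even if one allows more pieces and lets them overlap. Our second theorem reduces the loss from $k$ to $\log^2(2k)$ if one may leave uncovered a set that the chain exits quickly. There a loss of order $\log k$ is unavoidable. Both are existence results.

## 1. Introduction and main results

To analyze a reversible Markov chain by decomposition, you cut its state space into pieces, show that the chain mixes quickly inside each piece, and then study how it travels between them. Madras and Randall (2002) showed how to assemble these estimates, and many variants followed [e.g., Jerrum, Son, Tetali and Vigoda (2004), Martin and Randall (2006), Qin (2025)]. Such theorems take the pieces as given, and Madras and Randall point out, in discussing simulated tempering, that suitable pieces are hard to find. When do good pieces exist at all, and how good can they be? There is one evident obstruction: a chain with more than $k$ slow modes cannot be cut into $k$ fast pieces. We show that, up to a factor of order $k$, it is the only one.

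Let $P$ be a transition kernel on $\Omega$ that is reversible with respect to a probability measure $\pi$. Thus $Q(dx,dy):=\pi(dx)P(x,dy)$ is symmetric. All sets and functions are measurable, null sets are ignored, and $\|\cdot\|$ is the norm of $L^2(\pi)$. Readers interested in finite chains may replace every integral by a sum. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

For $A\subset\Omega$, the restriction $P_{[A]}$ is the chain on $A$ that moves like $P$, but stays put when $P$ would step outside $A$. Put
$$
\mathcal E_A(f):=\frac12\iint_{A\times A}(f(x)-f(y))^2\,Q(dx,dy),\qquad \mathcal E:=\mathcal E_\Omega .
$$
The spectral gap of the restriction is
$$
\operatorname{Gap}(P_{[A]})=\inf_f\frac{\mathcal E_A(f)}{\min_{a\in\mathbb R}\int_A(f-a)^2\,d\pi},
$$
where $f$ ranges over nonconstant square-integrable functions on $A$. An empty infimum is $\infty$. The slow modes of $P$ are measured by
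$$
\lambda_j=\lambda_j(P):=\inf_{\substack{V\subset L^2(\pi)\\ \dim V=j}}\ \max_{0\ne f\in V}\frac{\mathcal E(f)}{\|f\|^2}.
$$
For a finite chain these are the eigenvalues of $I-P$ in increasing order. In particular $\lambda_1=0$ and $\lambda_2=\operatorname{Gap}(P)$. Throughout, $k$ is an integer with $1\le k<\dim L^2(\pi)$.

If $A_1,\dots,A_m$ is a partition of $\Omega$ with $m\le k$, then
$$
\min_i\operatorname{Gap}(P_{[A_i]})\le\lambda_{k+1}. \tag{1}
$$
Indeed, $\sum_i\mathcal E_{A_i}\le\mathcal E$, and every space of dimension $k+1$ contains a nonzero function with mean zero on each $A_i$. Our first theorem is the converse of (1).

**THEOREM 1.1 (State Partition Theorem).** *For every reversible chain $P$, there is a partition of $\Omega$ into $m\le k$ sets $A_1,\dots,A_m$ of positive measure such that*
$$
\min_i\operatorname{Gap}(P_{[A_i]})\ \ge\ c\,\frac{\lambda_{k+1}}{k}.
$$

Most of the factor $k$ is the price of assigning the states that lie between the slow regions of the chain. Our second theorem leaves those states unassigned. Define the *escape rate* of $U\subset\Omega$ by
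$$
\Lambda(U):=\inf\{\mathcal E(f):\ \|f\|=1,\ f=0\text{ off }U\}.
$$
The probability that the stationary chain remains in $U$ for $n$ steps is at most $e^{-n\Lambda(U)}$.

**THEOREM 1.2 (Well Decomposition Theorem).** *Let $P$ be reversible with $\lambda_{k+1}>0$. There are $m\le k$ disjoint sets $B_1,\dots,B_m$ of positive measure (the "wells"), with union $S$, such that:*

*(i) the wells mix quickly:*
$$
\min_i\operatorname{Gap}(P_{[B_i]})\ge\frac{c\,\lambda_{k+1}}{\log^2(2k)},\qquad \sum_{i=1}^m\frac1{\operatorname{Gap}(P_{[B_i]})}\le\frac{Ck}{\lambda_{k+1}};
$$

*(ii) the remainder is exited quickly: $\Lambda(\Omega\setminus S)\ge\lambda_{k+1}/200$;*

*(iii) slowly varying functions are controlled by their values on the wells: for all $f\in L^2(\pi)$,*
$$
\|f\|^2\le C\log(2k)\Big(\int_Sf^2\,d\pi+\frac{\mathcal E(f)}{\lambda_{k+1}}\Big).
$$

These properties characterize $\lambda_{k+1}$ up to logarithms. If at most $k$ disjoint sets satisfy (i) and (iii) with some $\gamma$ in place of $\lambda_{k+1}$, then applying (iii) to functions with mean zero on each set gives $\lambda_{k+1}\ge c\gamma/\log^3(2k)$.

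Theorem 1.1 is sharp up to the value of $c$, and the first bound in Theorem 1.2(i) is sharp up to one logarithm.

**PROPOSITION 1.3.** *(a) For all $k\ge1$ and $M\ge2$, there is a finite reversible chain with $\lambda_{k+1}=1$ such that every covering of its state space by fewer than $M$ sets, disjoint or not, contains a set $A$ with $\operatorname{Gap}(P_{[A]})\le1/k$.*

*(b) Fix $\varepsilon>0$. For arbitrarily large $k$, there is a finite reversible chain with $\lambda_{k+1}=1/2$ such that every family of at most $k$ sets whose union $S$ satisfies $\Lambda(\Omega\setminus S)\ge\varepsilon$ contains a set $B$ with $\operatorname{Gap}(P_{[B]})\le2/\log_2k$.*

The closest earlier result is due to Oveis Gharan and Trevisan (2014), who improved on Tanaka (2011). They partition a finite graph into at most $k$ sets whose internal conductance is at least $c\lambda_{k+1}/k^2$. By Cheeger's inequality, these sets have spectral gap at least $c\lambda_{k+1}^2/k^4$. Theorem 1.1 removes the square and finds the correct power of $k$. Oveis Gharan and Trevisan also bound the conductance out of each set, and give an algorithm with weaker guarantees. We do not address those two matters.

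Higher-order Cheeger inequalities [Lee, Oveis Gharan and Trevisan (2014), and in sharp form Li (2026)] produce sets that are hard to leave, but say nothing about mixing inside them. Wells in which the restricted chain relaxes quickly appear as a hypothesis in the theory of metastability [Beltrán and Landim (2015), Bianchi and Gaudillière (2016)]. Theorem 1.2 produces such wells without assuming any separation between $\lambda_k$ and $\lambda_{k+1}$. Accordingly, it does not assert that a well is exited much more slowly than it mixes.

Our plan of finding cores and then attaching the rest by minimum cuts comes from Oveis Gharan and Trevisan. However, both steps must avoid conductance. We obtain each well as a level set of a minimizer of a functional of the type introduced by Alt and Caffarelli (1981). As in Bucur (2012), only inward perturbations are used. The remaining states are distributed by cutting a directed flow built from a supersolution. The two losses do not multiply, because a well that mixes poorly contains many disjoint slow sets, and this entitles it to a larger share of the flow.

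Sections 1.1 and 1.2 give consequences of Theorem 1.1. Section 2 collects elementary tools, and Section 3 constructs a single well. Theorem 1.2 is proved in Section 4, and Theorem 1.1 in Section 5. Appendix A proves Proposition 1.3. Appendix B contains an existence argument that is needed only for infinite state spaces.

### 1.1. Motion among the pieces

The State Decomposition Theorem of Madras and Randall (2002) bounds $\operatorname{Gap}(P)$ from below by a product of a gap within pieces and a gap among pieces. With the pieces of Theorem 1.1, observed at a suitable time lag, there is a two-sided version that covers all sufficiently small eigenvalues.

Let $A_1,\dots,A_m$ be as in Theorem 1.1, and let $\delta:=c\lambda_{k+1}/k$ be the bound given there. For $t>0$, let $K_t:=e^{-t(I-P)}$ and define the $m$-state chain
$$
\overline P_t(i,l):=\frac1{\pi[A_i]}\int_{A_i}K_t1_{A_l}\,d\pi .
$$

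**COROLLARY 1.4.** *If $\lambda_j<\delta$, then $j\le m$ and*
$$
\Big(1-\frac{\lambda_j}{\delta}\Big)e^{-t\lambda_j}\ \le\ 1-\lambda_j(\overline P_t)\ \le\ e^{-t\lambda_j}. \tag{2}
$$
*In particular, if $\operatorname{Gap}(P)<\delta$, then*
$$
\tfrac12\,\delta\operatorname{Gap}(\overline P_{1/\delta})\le\operatorname{Gap}(P)\le2\,\delta\operatorname{Gap}(\overline P_{1/\delta}).
$$

Djurdjevac, Sarich and Schütte (2012) estimate such eigenvalues in terms of a projection error, which Theorem 1.1 now controls. The proof uses the device of Caracciolo, Pelissetto and Sokal presented in Appendix A of Madras and Randall (2002).

PROOF. Let $\Pi$ be the orthogonal projection onto functions that are constant on each $A_i$. Theorem 1.1 gives $I-\Pi\le(I-P)/\delta$. Hence the spectrum of $I-P$ below $\delta$ consists of at most $m$ eigenvalues, counted with multiplicity, and
$$
K_t\big(I-(I-P)/\delta\big)\le K_t^{1/2}\Pi K_t^{1/2}\le K_t .
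$$
The middle operator has the same nonzero eigenvalues as $\Pi K_t\Pi$, which represents $\overline P_t$. Since $(1-x/\delta)e^{-tx}$ decreases on $[0,\delta]$, the min–max principle gives (2). The last assertion follows from $1-e^{-x}\ge x/2$ and $1-(1-x)e^{-x}\le2x$ on $[0,1]$. □

### 1.2. Other consequences

Madras and Randall treat decompositions of the state space and of the equilibrium density separately. The second kind always yields the first.

**COROLLARY 1.5.** *Let $P$ be the Metropolis–Hastings chain, with a reversible proposal, for a mixture $\sum_{j=1}^ka_j\phi_j$ with positive weights. Suppose that the Metropolis–Hastings chain for each $\phi_j$, with the same proposal, has gap at least $\gamma$. Then $\Omega$ has a partition into at most $k$ sets with $\operatorname{Gap}(P_{[A_i]})\ge c\gamma/k$ for every $i$.*

PROOF. Let $\mathcal E^{(j)}$ be the Dirichlet form of the chain for $\phi_j$. Then $\sum_ja_j\mathcal E^{(j)}\le\mathcal E$ [Madras and Randall (2002), Section 5]. So $\gamma\|f\|^2\le\mathcal E(f)$ whenever $f$ has mean zero under every $\phi_j$. This gives $\lambda_{k+1}\ge\gamma$, as in Koehler, Lee and Vuong (2024). Now apply Theorem 1.1. □

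For random walk on a finite weighted graph, $\operatorname{Gap}(P_{[A]})$ is at most the normalized spectral gap of the subgraph induced by $A$, since passing to that subgraph only lowers the vertex weights. That gap is at most twice the conductance of the subgraph. Theorem 1.1 therefore also raises the internal conductance bound from $c\lambda_{k+1}/k^2$ to $c\lambda_{k+1}/k$.

## 2. Dirichlet forms

Write $L_A:=I-P_{[A]}$ and $L:=L_\Omega$. Thus
$$
L_Af(x)=\int_A(f(x)-f(y))\,P(x,dy),\qquad \mathcal E_A(f)=\int_Af\,L_Af\,d\pi .
$$
If $v,w\ge0$ have disjoint supports, then $\int_Av\,L_Aw\,d\pi\le0$, so
$$
\mathcal E_A(v)+\mathcal E_A(w)\le\mathcal E_A(v-w). \tag{3}
$$

We shall use the classical ground state identity. With subscripts denoting values at $x$ and $y$, it reads
$$
(w_xf_x-w_yf_y)^2=(w_x-w_y)(w_xf_x^2-w_yf_y^2)+w_xw_y(f_x-f_y)^2 .
$$
For $0\le w\le1$, integration gives
$$
\mathcal E_A(wf)\le\mathcal E_A(f)+\int_Af^2\,w\,L_Aw\,d\pi. \tag{4}
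$$
For $w>0$, replacing $f$ by $f/w$ gives Picone's inequality,
$$
(w_x-w_y)\Big(\frac{f_x^2}{w_x}-\frac{f_y^2}{w_y}\Big)\le(f_x-f_y)^2. \tag{5}
$$

**LEMMA 2.1.** *Suppose that $0\le w\le1$ and $L_Aw\le p-q$ on $A$, where $p$ and $q$ are bounded and nonnegative. Then, for every square-integrable $f$,*
$$
\int_Aqf^2\,d\pi\le2\mathcal E_A(f)+2\int_Apf^2\,d\pi .
$$

PROOF. The function $H=2-w$ lies in $[1,2]$, and $L_AH\ge q-p$. Integrating (5) for $H$ gives
$$
\mathcal E_A(f)\ge\int_Af^2\,\frac{L_AH}{H}\,d\pi\ge\int_Af^2\Big(\frac q2-p\Big)d\pi.\qquad\square
$$

Call a functional $\mathcal J$ *submodular* if $\mathcal J(F\vee F')+\mathcal J(F\wedge F')\le\mathcal J(F)+\mathcal J(F')$. The integral of any function of $F(x)$ is submodular, and so is the integral of any convex function of $F(x)-F(y)$. The next lemma, proved in Appendix B, takes the place of compactness.

**LEMMA 2.2.** *Let $\mathcal K$ be a nonempty family of $[0,1]$-valued functions that is closed under countable suprema and infima. Let $\mathcal J:\mathcal K\to\mathbb R$ be submodular, bounded below, and lower semicontinuous along pointwise convergent sequences. Then $\mathcal J$ attains its infimum.*

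## 3. Finding one well

Theorem 1.1 is trivial if $\lambda_{k+1}=0$. From now on, assume that $\lambda_{k+1}>0$ and put
$$
\theta:=\lambda_{k+1}/200 .
$$
Let $n(U)$ be the largest number of disjoint subsets of $U$ that each have escape rate less than $100\theta$. Clearly $n$ is increasing, and it is superadditive on disjoint sets. Since $\mathcal E$ is continuous on $L^2(\pi)$, we also have $n(\bigcup_lU_l)=\sup_ln(U_l)$ for increasing sequences of sets. Finally,
$$
n(\Omega)\le k. \tag{6}
$$
To see this, note that disjointly supported functions satisfy $\mathcal E(\sum_if_i)\le2\sum_i\mathcal E(f_i)$, because at most two of them contribute to any pair $(x,y)$. So $k+1$ such functions with Rayleigh quotients below $100\theta$ would give $\lambda_{k+1}<200\theta$.

For $v:\Omega\to[0,1]$, define
$$
N(v):=\mathcal E(v)+\theta\,\pi[v>0],
$$
and call $v$ an *$s$-trap* if $N(v)<s\|v\|^2$. We say that the trap lies *in $U$* if it vanishes off $U$. The first lemma is a standard truncation argument [see Maz'ya (2011)].

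**LEMMA 3.1.** *If $\Lambda(U)<\theta$, then there is a $28\theta$-trap in $U$.*

PROOF. Choose $h\ge0$ vanishing off $U$, with $\|h\|=1$ and $\mathcal E(h)<\theta$. For $t\in\{2^l:l\in\mathbb Z\}$, put $v_t=\min\{(h-t)_+/t,\,1\}$. The functions $tv_t$ are nondecreasing functions of $h$ with sum $h$, so $\sum_tt^2\mathcal E(v_t)\le\mathcal E(h)$. Also, pointwise,
$$
\sum_tt^21_{\{v_t>0\}}=\sum_{t<h}t^2\le\frac43h^2,\qquad \sum_tt^2v_t^2\ge\sum_{t\le h/2}t^2\ge\frac{h^2}{12}.
$$
Therefore $\sum_tt^2N(v_t)<7\theta/3\le28\theta\sum_tt^2\|v_t\|^2$, and some $v_t$ is a $28\theta$-trap. □

Next we improve a trap by minimization. The part of the minimizer above a small height $b$ will define the well. The part below $b$ will be used in Section 4 to control how the chain enters it.

**LEMMA 3.2.** *Let $0<b\le1/100$, let $v$ be an $s$-trap, and suppose that $s':=(1+30b)s\le100\theta$. Write $J(w):=N(w)-s'\|w\|^2$. There is a function $F$ with $0\le F\le v$ such that $B:=\{F>b\}$ and $u:=(F-b)_+$ have the following properties:*

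*(a) $u$ is an $s'$-trap;*

*(b) $J(u)\le J(w)$ whenever $0\le w\le u$;*

*(c) $LF\le100\theta$ on $B$, and $LF\le-\theta F$ off $B$.*

PROOF. Let $F$ minimize
$$
\mathcal J(F):=\mathcal E(F)+\theta\|F\wedge b\|^2+\theta\,\pi[F>b]-s'\|(F-b)_+\|^2
$$
subject to $0\le F\le v$. Lemma 2.2 applies, since the third term is lower semicontinuous by Fatou's lemma and the others are continuous.

Because $v$ is an $s$-trap, $\pi[v>0]\le100\|v\|^2$. Hence $\|(v-b)_+\|\ge\|v\|-\|v\wedge b\|\ge(1-10b)\|v\|$, and
$$
\mathcal J(F)\le\mathcal J(v)\le(1+b^2)N(v)-s'(1-10b)^2\|v\|^2<0 .
$$
The last step uses $(1+30b)(1-10b)^2\ge1+4b\ge1+b^2$.

Let $g=F\wedge b$. For $0\le w\le u$, the function $g+w$ is admissible, and
$$
\mathcal J(g+w)=J(w)+2\int w\,Lg\,d\pi+\mathcal E(g)+\theta\|g\|^2. \tag{7}
$$
Here $w$ vanishes off $B$, and $Lg\ge0$ on $B$ because $g$ is maximal there. Taking $w=u$ in (7) gives $J(u)\le\mathcal J(F)<0$, which is (a). Minimality and (7) give $J(w)-J(u)\ge2\int(u-w)Lg\,d\pi\ge0$, which is (b).

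For (c), first replace $F$ by $F-tu1_T$, where $T\subset B$ and $0<t<1$. This leaves $\{F>b\}$ unchanged. Letting $t\downarrow0$ shows that $\int_Tu(LF-s'u)\,d\pi\le0$. As $T$ is arbitrary, $LF\le s'u\le100\theta$ on $B$. In the same way, the perturbation $F-tF1_T$ with $T\subset B^c$ shows that $LF\le-\theta F$ where $0<F\le b$. Where $F=0$, this inequality is automatic. □

Property (b) implies that a part of $B$ which is loosely attached to the rest of $B$ must contain a trap of its own. We prove this by a smoothed version of Cheeger's level set argument.

**LEMMA 3.3.** *In the setting of Lemma 3.2, suppose that there is no $(1+b)s'$-trap in the set $V\subset B$. Then every square-integrable $f\ge0$ on $B$ that vanishes off $V$ satisfies*
$$
\mathcal E_B(f)\ge\frac{b^2\theta}{40000}\int_Bf^2\,d\pi .
$$

PROOF. Every $z:\Omega\to[0,1]$ that vanishes off $V$ has $s'\|z\|^2\le N(z)/(1+b)$, and so
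$$
J(z)\ge\frac{b}{1+b}N(z)\ge\frac{b\theta}2\,\pi[z>0]. \tag{8}
$$
Let $\varepsilon=b/2000$. For $t>0$ and $a\ge0$, let $\psi_t(a)$ be $\varepsilon^{-1}\log(a/t)$ truncated to $[-1,1]$, with $\psi_t(0)=-1$. On $B$, put
$$
\chi=\psi_t(f),\qquad z=u\wedge\chi_+,\qquad w=u\wedge\chi_-,
$$
and set $z=w=0$ off $B$. Then $z$ and $w$ have disjoint supports, and $\{z>0\}=\{f>t\}\subset V$.

On $B$, the function $z-w$ is the median of $-u$, $\chi$ and $u$. So its increment between two points of $B$ is at most the larger of the increments of $u$ and $\chi$, in absolute value. Between a point of $B$ and a point outside $B$, its increment is at most that of $u$. By (3),
$$
\mathcal E(z)+\mathcal E(w)\le\mathcal E(z-w)\le\mathcal E(u)+\mathcal E_B(\chi).
$$
Moreover $\pi[z>0]+\pi[w>0]\le\pi[u>0]$. Since $u\le1$, we also have $\|z\|^2+\|w\|^2\ge\|u\|^2-\pi[\,|\chi|<1]$. Adding these estimates gives
$$
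J(z)+J(w)\le J(u)+\mathcal E_B(\chi)+100\theta\,\pi[\,|\chi|<1].
$$
Now $J(w)\ge J(u)$ by Lemma 3.2(b), so (8) yields
$$
\frac{b\theta}2\,\pi[f>t]\le\mathcal E_B(\psi_t(f))+100\theta\,\pi[e^{-\varepsilon}t<f<e^{\varepsilon}t]. \tag{9}
$$

We integrate (9) against $2t\,dt$ over $(0,\infty)$. Since $e^{2\varepsilon}-e^{-2\varepsilon}\le5\varepsilon$, we have for each $a>0$
$$
\int_0^\infty\psi_t'(a)^2\,2t\,dt=\frac{a^2(e^{2\varepsilon}-e^{-2\varepsilon})}{\varepsilon^2a^2}\le\frac5\varepsilon .
$$
By Minkowski's inequality, $\int_0^\infty(\psi_t(a)-\psi_t(a'))^2\,2t\,dt\le5(a-a')^2/\varepsilon$ for all $a,a'\ge0$. Hence
$$
\frac{b\theta}2\int_Bf^2\,d\pi\le\frac5\varepsilon\,\mathcal E_B(f)+500\,\varepsilon\theta\int_Bf^2\,d\pi .
$$
As $500\varepsilon=b/4$, the lemma follows. □

It remains to choose $b$. Let $r=\lfloor\log_2k\rfloor$ and
$$
b_j:=\frac1{200}\Big(\frac1{r+1}+\frac1{(j+1)^2}\Big)\qquad(j=0,\dots,r). \tag{10}
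$$
Then $b_j\le1/100$ and $\sum_jb_j\le3/200$.

**PROPOSITION 3.4.** *Suppose that $\Lambda(U)<\theta$. Then there are $j\in\{0,\dots,r\}$ and $F:\Omega\to[0,1]$, vanishing off $U$, such that $B=\{F>b_j\}$ satisfies*
$$
n(B)\ge2^j,\qquad \operatorname{Gap}(P_{[B]})\ge\frac{b_j^2\theta}{40000}, \tag{11}
$$
*and*
$$
LF\le100\theta\ \text{ on }B,\qquad LF\le-\theta F\ \text{ off }B. \tag{12}
$$

PROOF. Put $s_r=28\theta$ and $s_{j-1}=(1+b_j)(1+30b_j)s_j$ for $j=r,\dots,0$. All these numbers are at most $28e^{93/200}\theta<100\theta$.

Let $j$ be the least element of $\{-1,0,\dots,r\}$ for which there is an $s_j$-trap $v$ in $U$ with $n(\{v>0\})<2^{j+1}$. The value $r$ qualifies, by Lemma 3.1 and (6). The value $-1$ does not, because the support of an $s_{-1}$-trap has escape rate below $100\theta$. Thus $0\le j\le r$.

Call a set $V\subset U$ *light* if $n(V)<2^j$. By the choice of $j$, there is no $s_{j-1}$-trap in a light set.

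Apply Lemma 3.2 to $v$, with $s=s_j$ and $b=b_j$. This gives (12). The function $u$ is an $s_{j-1}$-trap in $B$, so $B$ is not light, which is the first part of (11). On the other hand, $n(B)\le n(\{v>0\})<2^{j+1}$. So, of any two disjoint subsets of $B$, at least one is light.

Let $f$ be square-integrable on $B$, and put
$$
a:=\inf\{t:\ \{f>t\}\text{ is light}\}.
$$
Recall that an increasing union of light sets is light. Since $B$ is not light, for large $t$ neither $\{f>-t\}$ nor $\{f\le t\}$ is light. Hence $a$ is finite. The set $\{f>a\}$ is an increasing union of light sets, so it is light. For $t<a$, the set $\{f>t\}$ is not light, so $\{f\le t\}$ is light. Therefore $\{f<a\}$ is light as well.

Lemma 3.3 now applies to both $(f-a)_+$ and $(f-a)_-$. Adding the two inequalities and using (3) proves the second part of (11). □

## 4. Well decomposition

We select wells one at a time. As long as the complement of the wells already chosen has escape rate below $\theta$, we apply Proposition 3.4 to that complement. At least one well is chosen, because $\Lambda(\Omega)=0$.

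Let $B_i$, $F_i$ and $j(i)$ be the output of the $i$th step, and write $\beta_i:=b_{j(i)}$. The wells are disjoint, so (6) and (11) give
$$
\sum_i2^{j(i)}\le k. \tag{13}
$$
The process therefore stops after $m\le k$ steps. With $S=\bigcup_iB_i$ and $R=\Omega\setminus S$, we then have
$$
\Lambda(R)\ge\theta. \tag{14}
$$

By itself, (14) is not enough, since the chain might enter a well only at states that are poorly connected to the rest of that well. We therefore weight the possible entrances. For $y\in R$, define
$$
\kappa_i(y):=\frac1{\beta_i}\int_{B_i}\big(F_i(x)-F_i(y)\big)\,P(y,dx),\qquad \kappa:=\sum_{i=1}^m\kappa_i .
$$
Note that $0<F_i(x)-F_i(y)\le1$ whenever $x\in B_i$ and $y\notin B_i$. The next two lemmas show that these weights are large enough to drain $R$, and small enough for the wells to absorb.

**LEMMA 4.1.** *For every square-integrable $f$ on $R$,*
$$
\frac\theta{10}\int_Rf^2\,d\pi\le D(f):=\mathcal E_R(f)+\int_R\kappa f^2\,d\pi .
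$$

PROOF. Let $g_i=F_i/\beta_i$. This function exceeds 1 on $B_i$ and lies in $[0,1]$ elsewhere. On $R$, put $G=\max_ig_i$. The definition of $\kappa_l$ gives
$$
P(y,B_l)(1-G(y))\le\kappa_l(y)\qquad(y\in R,\ 1\le l\le m). \tag{15}
$$
Given $y\in R$, choose $i$ with $G(y)=g_i(y)$. Then
$$
L_RG(y)\le L_Rg_i(y)=Lg_i(y)+\sum_{l=1}^m\int_{B_l}\big(g_i(x)-g_i(y)\big)P(y,dx).
$$
The first term on the right is at most $-\theta G(y)$, by (12). The summand with $l=i$ equals $\kappa_i(y)$. Every other summand is at most $\kappa_l(y)$, by (15) and because $g_i\le1$ on $B_l$. Thus
$$
q:=\kappa-L_RG\ge\theta G\ge0 .
$$
Lemma 2.1, with $w=G$ and $p=\kappa$, now gives
$$
\theta\int_RG^2f^2\,d\pi\le\int_Rqf^2\,d\pi\le2D(f). \tag{16}
$$

Next let $\chi=1-G$, so that $L_R\chi=q-\kappa$, and extend $\chi f$ by zero to $S$. By (4), (15) and (16),
$$
\begin{aligned}
\mathcal E(\chi f)&=\mathcal E_R(\chi f)+\int_RP(\cdot,S)\chi^2f^2\,d\pi\\
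&\le\mathcal E_R(f)+\int_R\chi(q-\kappa)f^2\,d\pi+\int_R\chi\kappa f^2\,d\pi\ \le\ 3D(f).
\end{aligned}
$$
So $\theta\int_R\chi^2f^2\,d\pi\le3D(f)$, by (14). To finish, combine this with (16) and the inequality $1\le2G^2+2\chi^2$. □

**LEMMA 4.2.** *For each $i$, each $R'\subset R$, and each square-integrable $f$ on $B_i\cup R'$,*
$$
\beta_i\int_{R'}\kappa_if^2\,d\pi\le4\big(\mathcal E_{B_i\cup R'}(f)-\mathcal E_{R'}(f)\big)+400\,\theta\int_{B_i}f^2\,d\pi .
$$

PROOF. Write $B=B_i$ and $F=F_i$. For $x\in B$, let
$$
q(x)=\int_{B^c}(F(x)-F(y))\,P(x,dy)\ge0 .
$$
By (12), $L_BF=LF-q\le100\theta-q$ on $B$. So Lemma 2.1 gives
$$
\int_Bqf^2\,d\pi\le2\mathcal E_B(f)+200\,\theta\int_Bf^2\,d\pi .
$$
Using the symmetry of $Q$ and $f(y)^2\le2(f(x)-f(y))^2+2f(x)^2$, we also obtain
$$
\begin{aligned}
\beta_i\int_{R'}\kappa_if^2\,d\pi&=\iint_{B\times R'}(F(x)-F(y))f(y)^2\,Q(dx,dy)\\
&\le2\iint_{B\times R'}(f(x)-f(y))^2\,Q(dx,dy)+2\int_Bqf^2\,d\pi .
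\end{aligned}
$$
The last double integral and $\mathcal E_B(f)$ add up to $\mathcal E_{B\cup R'}(f)-\mathcal E_{R'}(f)$. The lemma follows. □

PROOF OF THEOREM 1.2. By (10),
$$
\beta_i^{-1}\le200\min\{r+1,\ (j(i)+1)^2\}. \tag{17}
$$
Together with (11), this gives the first bound in (i). It also gives $\beta_i^{-2}\le C2^{j(i)}$, so the second bound follows from (13). Part (ii) is (14).

For (iii), insert Lemma 4.2, with $R'=R$, into Lemma 4.1. Since $\mathcal E_R+\sum_i(\mathcal E_{B_i\cup R}-\mathcal E_R)\le\mathcal E$, we get
$$
\theta\int_Rf^2\,d\pi\le C(r+1)\Big(\mathcal E(f)+\theta\int_Sf^2\,d\pi\Big).
$$
Divide by $\theta$ and add $\int_Sf^2\,d\pi$ to both sides. □

## 5. State partition

To prove Theorem 1.1, we must share $R$ among the wells. For any set $U$ and bounded function $p\ge0$, define
$$
\mu(U,p):=\inf\Big\{\mathcal E_U(f)+\int_Upf^2\,d\pi:\ \int_Uf^2\,d\pi=1\Big\}.
$$
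This is the decay rate of $P_{[U]}$, run in continuous time and killed at rate $p$. It is infinite if $U$ is null. The next result says that a decay rate can be divided among several kinds of killing in any proportions, with no loss in the total.

**PROPOSITION 5.1.** *Let $p_1,\dots,p_m$ be bounded nonnegative functions on $U$, and let $\mu_1,\dots,\mu_m>0$. If $\mu(U,\sum_ip_i)>\sum_i\mu_i$, then $U$ has a partition into sets $U_1,\dots,U_m$, some possibly empty, such that $\mu(U_i,p_i)>\mu_i$ for every $i$.*

PROOF. By induction it suffices to treat $m=2$, and we may assume that $\pi[U]>0$. Put $p=p_1+p_2$ and $\alpha_i=\mu_i/(\mu_1+\mu_2)$. Choose $\nu$ with $\mu_1+\mu_2<\nu<\mu(U,p)$, and define
$$
h:=\int_0^\infty e^{-t(L_U+p-\nu)}1\,dt .
$$
The integral converges in $L^2$, and $L_Uh+ph=\nu h+1$. Also $h\ge1/M>0$, where $M=1+\sup p$, because the operator $M-(L_U+p-\nu)$ preserves positivity.

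Adjoin two sinks $o_1,o_2$ to $U$. Define a finite measure $\Phi$ on ordered pairs of points of the enlarged space by
$$
\Phi(dx,dy)=(h(x)-h(y))_+\,Q(dx,dy)\ \text{ on }U\times U,\qquad \Phi(dx,\{o_i\})=p_i(x)h(x)\,\pi(dx),
$$
with nothing leaving the sinks. We write $\Phi(T,T')$ for $\Phi(T\times T')$ and regard it as the flow from $T$ to $T'$. With complements taken in the enlarged space, the net flow out of any $T\subset U$ is
$$
\Phi(T,T^c)-\Phi(T^c,T)=\int_T(L_Uh+ph)\,d\pi\ge\nu\int_Th\,d\pi. \tag{18}
$$

Among partitions $(V_1,V_2)$ of the enlarged space with $o_i\in V_i$, choose one that minimizes
$$
\alpha_1\Phi(V_1,V_2)+\alpha_2\Phi(V_2,V_1).
$$
A minimizer exists by Lemma 2.2, applied to the indicator of $V_1$. Set $U_i=V_i\cap U$.

Let $T\subset U_1$ and $W=V_1\setminus T$. Moving $T$ to $V_2$ cannot lower the objective, so
$$
\alpha_1\big(\Phi(T,V_2)-\Phi(W,T)\big)\le\alpha_2\big(\Phi(T,W)-\Phi(V_2,T)\big)\le\alpha_2\Phi(T,W).
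$$
The left side of (18) is at most $\Phi(T,W)+\Phi(T,V_2)-\Phi(W,T)$. Since $\alpha_1+\alpha_2=1$, it follows that
$$
\alpha_1\nu\int_Th\,d\pi\le\Phi(T,V_1\setminus T). \tag{19}
$$

Given a square-integrable $f$ on $U_1$, let $g=f^2/h$ on $U_1$ and $g(o_1)=0$. Apply (19) to $T=\{g>t\}$ and integrate over $t>0$. This gives
$$
\alpha_1\nu\int_{U_1}f^2\,d\pi\le\iint_{U_1\times U_1}(h(x)-h(y))_+(g(x)-g(y))_+\,Q(dx,dy)+\int_{U_1}p_1f^2\,d\pi .
$$
By (5), the integrand of the double integral is at most $(f(x)-f(y))^21_{\{h(x)>h(y)\}}$. That integral is therefore at most $\mathcal E_{U_1}(f)$. Hence $\mu(U_1,p_1)\ge\alpha_1\nu>\mu_1$. The argument for $U_2$ is symmetric. □

PROOF OF THEOREM 1.1. Take the wells of Section 4, and assign to the $i$th well the share
$$
\mu_i:=\frac{2^{j(i)}\,\theta}{20k}.
$$
By (13) and Lemma 4.1, $\sum_i\mu_i\le\theta/20<\mu(R,\kappa)$. Proposition 5.1 gives a partition $R_1,\dots,R_m$ of $R$ with $\mu(R_i,\kappa_i)>\mu_i$. The sets $A_i:=B_i\cup R_i$ partition $\Omega$.

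Let $f$ be square-integrable on $A_i$. After subtracting a constant, we may assume that it has mean zero on $B_i$. By (11),
$$
\theta\int_{B_i}f^2\,d\pi\le C\beta_i^{-2}\,\mathcal E_{B_i}(f). \tag{20}
$$
By the choice of $R_i$, Lemma 4.2 and (20),
$$
\mu_i\int_{R_i}f^2\,d\pi\le\mathcal E_{R_i}(f)+\int_{R_i}\kappa_if^2\,d\pi\le C\beta_i^{-3}\,\mathcal E_{A_i}(f).
$$
Add these two estimates, and use $\mu_i\le\theta$ and (17). The result is
$$
\operatorname{Gap}(P_{[A_i]})\ge c\,\beta_i^3\mu_i\ge c\,\frac{2^{j(i)}}{(j(i)+1)^6}\cdot\frac\theta k .
$$
Since $\inf_{j\ge0}2^j/(j+1)^6>0$ and $\theta=\lambda_{k+1}/200$, the theorem is proved. □

## APPENDIX

### A. The two examples

Here we prove Proposition 1.3.

(a) This chain is a relative of Example 1.10 of Oveis Gharan and Trevisan (2014), with many central states in place of one central cluster. Its states are $x_1,\dots,x_M$ and $y_1,\dots,y_k$, and
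$$
P(x_l,y_i)=\frac1k,\qquad P(y_i,x_l)=\frac1{kM},\qquad P(y_i,y_i)=1-\frac1k .
$$
It is reversible, with $\pi(y_i)=M\pi(x_l)$.

Functions on the $y$'s with sum zero, extended by zero, are eigenfunctions of $I-P$ with eigenvalue $1/k$. The analogous functions on the $x$'s have eigenvalue $1$. The remaining two eigenvalues are $0$ and $1+1/k$. Thus $\lambda_{k+1}=1$.

In a covering by fewer than $M$ sets, some set $A$ contains two states $x_l$ and $x_{l'}$. If $A$ also contains two states $y_i$ and $y_{i'}$, then $1_{y_i}-1_{y_{i'}}$ is an eigenfunction of $L_A$ with eigenvalue at most $1/k$. Otherwise $1_{x_l}-1_{x_{l'}}$ is such an eigenfunction. In both cases $\operatorname{Gap}(P_{[A]})\le1/k$.

(b) Take simple random walk on $\{0,1\}^d$, where $d$ is a large multiple of 4, and let $k=\sum_{i<d/4}\binom di$. The eigenvalues of $I-P$ are $2i/d$, with multiplicity $\binom di$, so $\lambda_{k+1}=1/2$. By Hoeffding's inequality, $k\le2^de^{-d/8}$.

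If all sets of the family were singletons, then $\pi[S]\le e^{-d/8}$. Testing with the indicator of $\Omega\setminus S$ would give $\Lambda(\Omega\setminus S)\le\pi[S]/(1-\pi[S])<\varepsilon$. So some set $B$ has at least two points, and some coordinate splits it into two nonempty parts. From any state of the smaller part, $P_{[B]}$ crosses to the other part with probability at most $1/d$. Testing with the indicator of the smaller part gives $\operatorname{Gap}(P_{[B]})\le2/d\le2/\log_2k$. □

We do not know the optimal power of $\log k$ in Theorem 1.2(i).

### B. Existence of minimizers

Here we prove Lemma 2.2. Let $e(F)=\mathcal J(F)-\inf\mathcal J\ge0$. Submodularity gives $e(F\vee F')\le e(F)+e(F')$. Choose $F_l\in\mathcal K$ with $e(F_l)\le2^{-l}$. Then $e(F_l\vee\dots\vee F_{l'})\le2^{1-l}$ for all $l'\ge l$. By lower semicontinuity, $G_l:=\sup_{i\ge l}F_i$ satisfies $e(G_l)\le2^{1-l}$. The functions $G_l$ decrease to some $G\in\mathcal K$, and lower semicontinuity gives $e(G)=0$. □
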